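# ON FINITE METHODS FOR CHANNEL CAPACITY

Claude

*Autonomous unpublished manuscript*

**Summary—** Eisenberg asked in 1963 whether the capacity of a discrete memoryless channel can be found exactly in finitely many steps, as it can when there are two output symbols. We allow a step to be any algebraic operation, linear programming included, or the evaluation of exp, log or any Pfaffian function from a countable list. For real transition probabilities the answer is then negative from three output symbols on.

We also determine how much must be added. Suppose a step may solve exactly a system of equations in at most $w$ unknowns built from these functions, with no solver nested inside another. A finite method for all $m\times n$ channels then exists if, and only if, $w\ge\min(m-1,\lfloor (n-1)/2\rfloor)$. For almost every individual channel the least $w$ is $\min(k-1,n-k)$, where $k$ is the number of input symbols used.

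Channels with rational entries need only algebraic operations and logarithms. We show that their capacities are precisely the logarithms of the real algebraic numbers not less than one.

---

A discrete memoryless channel is an $m\times n$ matrix $P=[p_{ij}]$ whose rows $p_1,\dots,p_m$ are probability vectors. We suppose that no column is zero. Using natural logarithms, put

$$D(p\|q)=\sum_j p_j\log\frac{p_j}{q_j},\qquad r_i=\sum_j p_{ij}\log p_{ij}.$$

The capacity is

$$C(P)=\max\Big\{F(y)\ \Big|\ y\ge0,\ \sum_i y_i=1\Big\},\qquad F(y)=\sum_i y_iD(p_i\|yP).\tag{1}$$

Eisenberg (Ref. 6) proved that a probability vector $y$ is optimal exactly when

$$q=yP>0\quad\text{and}\quad D(p_i\|q)\le F(y),\quad i=1,\dots,m.\tag{2}$$

Equality holds whenever $y_i>0$, and all optimal $y$ give the same $q$. He also proposed an iteration made of arithmetic, exponentials, logarithms and linear programs. He reported that it stops at the exact solution when $n=2$, and asked whether some modification of it stops for every $n$.

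The usual algorithms, such as those of Arimoto and Blahut (Refs. 1, 3), reach the solution only in the limit. Exact work goes back to Muroga (Ref. 12), whose formula applies when the rows in use form a nonsingular square matrix. Nakagawa, Watabe and Sabu (Ref. 13) study the selection of the rows. Hayashi (Ref. 8) gives a noniterative algorithm under conditions of Muroga's kind. He reduces the case of $k<n$ independent rows to a convex minimization in $n-k$ variables, which he solves explicitly in special cases.

On the negative side, Boche, Schaefer and Poor (Ref. 4) show that no Turing machine finds an optimal $y$ for all channels with computable entries. Their model has no exact comparisons, and capacity itself is computable in it, so their theorem does not decide Eisenberg's question.

To decide it we must say what a step is. Fix an integer $\rho\ge1$. A *chain of order* $\rho$ on an open subset of $\mathbb R^N$ is a finite sequence of real analytic functions, divided into consecutive blocks of at most $\rho$ members, with the following property. Each first partial derivative of a member is a rational expression, with nowhere vanishing denominator, in the coordinates and the members of the same and earlier blocks. A *function of order* $\rho$ is a rational expression of this kind in the coordinates and a chain of order $\rho$. Since chains can be concatenated, arithmetic, composition and differentiation preserve the order.

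The functions of order one are Khovanskii's Pfaffian functions (Ref. 9), extended by allowing denominators. They include exp, log and the error function. Away from exceptional points they also include Lambert's function and the Bessel and Gauss hypergeometric functions with fixed parameters. A simple root of a polynomial is locally of order one as a function of the coefficients.

A *repertoire of order* $\rho$ is a countable set of functions of order $\rho$, in any numbers of variables, closed under composition and differentiation. We always include the rational constants, the arithmetic operations, exp, log, and the simple roots of polynomials over rational boxes of coefficients.

A *calculation from* $P$ is a finite list of real numbers which begins with the entries of $P$ and is extended by steps of two types. In each, $v$ is any tuple of numbers already listed.

(a) Append $f(v)$, where $f$ is in the repertoire.

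(b) Append the coordinates of an isolated solution $t\in\mathbb R^e$ of a system $g_1(v,t)=\dots=g_N(v,t)=0$, where the $g$'s are in the repertoire.

The *width* of the calculation is the largest $e$ that occurs, or zero if (b) is not used. A *finite method of width* $w$ is a rule which, for each channel of the given size, produces a calculation of width at most $w$ containing $C(P)$.

The choice of steps is unrestricted, so comparisons and branching are free, and the number of steps may depend on $P$. Any real number algebraic over the field generated by the list can be appended at width zero. Thus Eisenberg's iteration, started at a rational point, has width zero. An exact line search on a function of the repertoire has width one, however many parameters the function contains. The equations in (b) may not themselves call on (b), since nested line searches can minimize a convex function of any number of variables.

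**Theorem 1:** *Fix $m,n\ge2$ and a repertoire of order $\rho$. For Lebesgue almost every $m\times n$ channel the optimal $y$ is unique, and the following holds. If $y$ has $k$ positive components, then every calculation containing $C(P)$, or all of $y$, or all of $q$, has width at least*

$$\min\Big(k-1,\ n-k,\ \Big\lfloor\frac{n-\rho}{2}\Big\rfloor\Big).\tag{3}$$

*For $\rho=1$ this number equals $\min(k-1,n-k)$, and it is attained.*

The lower bound is proved in the appendix. Attainment follows from a lemma which is essentially known (Refs. 8, 12).

**Lemma 1:** *Let $Q$ be a $k\times n$ channel of rank $k$, with rows $p_1,\dots,p_k$. There is exactly one real vector $y$ such that $\sum_i y_i=1$, $q=yQ>0$, and all $D(p_i\|q)$ have a common value $\kappa(Q)$. The quantities $y,q,\kappa$ are continuous in $Q$, and analytic when the pattern of zeros is fixed. They can be obtained by a calculation of width $\min(k-1,n-k)$.*

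**Proof:** Minimize $\sum_j e^{\omega_j}$ on the affine space $Q\omega=r$, which has dimension $n-k$. The sum of the rows of $Q$ is positive, so the sublevel sets are compact. By strict convexity there is exactly one critical point. With $z_j=e^{\omega_j}$, it is characterized by

$$z=uQ>0,\qquad Q\log z=r.\tag{4}$$

The substitution $\kappa=\log\sum_j z_j$, $y=e^{-\kappa}u$ turns (4) into the stated conditions.

The Jacobian of $u\mapsto Q\log(uQ)$ is the positive definite matrix $Q\,\mathrm{diag}(z)^{-1}Q^T$. The implicit function theorem therefore gives the asserted dependence on $Q$.

We have found the solution with $n-k$ unknowns. Alternatively, put $\lambda_j=\log(q_j/q_n)$ and solve

$$\sum_j(p_{ij}-p_{1j})\lambda_j=r_i-r_1,\qquad i=2,\dots,k,\tag{5}$$

for the $k-1$ unknowns $y_2,\dots,y_k$. ∎

We shall also need the result of differentiating (5) with respect to a free entry of $Q$. This is a linear system for the derivatives of $y_2,\dots,y_k$, with the positive definite matrix $\big[\sum_j(p_{ij}-p_{1j})(p_{hj}-p_{1j})/q_j\big]$. Consequently:

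(∗) *The derivatives of $y$ and $\lambda$ are rational expressions, with nonvanishing denominators, in the positive entries of $Q$, their logarithms, $y$ and $\lambda$.*

Eisenberg's question can now be answered.

**Theorem 2:** *Let $m,n\ge2$, and take any repertoire of order one. A finite method of width $w$ for all real $m\times n$ channels exists if, and only if,*

$$w\ge\min\Big(m-1,\ \Big\lfloor\frac{n-1}{2}\Big\rfloor\Big).\tag{6}$$

**Proof:** An extreme point of the set of optimal $y$ is supported on a set $S$ of linearly independent rows. By (2), the submatrix $P_S$ has no zero column. We may therefore run through all such $S$, apply Lemma 1, and test $y\ge0$ and (2). The largest width needed is the maximum of $\min(k-1,n-k)$ over $k\le\min(m,n)$, which is the right side of (6).

Conversely, suppose that the right side is positive, and call it $k-1$. Then $k\le m$ and $n-k\ge k-1$. Partition the outputs into $k$ nonempty sets. Let the first $k$ rows be uniform on these sets, and let any other rows equal their average.

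For the first $k$ rows, Lemma 1 gives $y_i=1/k>0$ and $\kappa=\log k$. The other rows have divergence $0<\kappa$. These strict inequalities persist nearby, so a set of channels of positive measure uses exactly $k$ inputs. Theorem 1 applies to almost all of them. ∎

Thus no modification of Eisenberg's iteration within these operations always terminates, even for two inputs and three outputs. Adding exact line searches gives a finite method when $n\le4$ or $m=2$, and in no other case.

Special functions of higher order change little: by (3), for any fixed $\rho$, the width needed for $n\times n$ channels still grows like $n/2$. Nor can one proceed by induction on the alphabet.

**Corollary 1:** *Let $m\ge2$ and $n\ge3$, and take a repertoire of order one. There is no finite method of width zero for all real $m\times n$ channels, even if it may request the capacity and optimal output distribution of any channel which has fewer than $n$ outputs and whose entries are already listed.*

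**Proof:** The answer to a request is given by Lemma 1 for some $k'\times n'$ matrix $Q$ with $n'<n$. Fix its pattern of zeros. Where a chosen minor is nonzero, (5) expresses all the $\lambda_j$ through $n'-k'$ of them.

By (∗), these and $y_2,\dots,y_{k'}$ form one block of size $n'-1\le n-2$, placed after the logarithms of the entries. One further logarithm gives $\kappa$. Hence all requests are steps of type (a) in a repertoire of order $n-2$. Now apply Theorem 1 with $\rho=n-2$ to the channels with $k=2$, which have positive measure as above. ∎

Theorem 1 concerns almost every channel and does not name a particular one. Its exceptional set cannot be removed, because for rational $P$ the equations (4) are algebraic. One may ask whether the algebraic numbers that arise are of some special kind. For noiseless constrained channels they are: Lind (Ref. 11) showed that the spectral radii of primitive nonnegative integer matrices are exactly the Perron numbers. For noisy memoryless channels there is no such restriction.

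**Theorem 3:** *A real number $C$ is the capacity of some channel with rational entries, on finite alphabets of unrestricted size, if, and only if, $e^C$ is algebraic and $e^C\ge1$.*

For capacity measured in bits, read $2^C$ for $e^C$. For example, some rational channel has $e^C$ equal to the real root of $x^5-x-1$, which cannot be expressed by radicals. The proof is at the end of the appendix.

## APPENDIX

We prove Theorem 1 by counting algebraic differentials along a calculation. The use of differential forms for relations between functions and their logarithms is due to Ax and Rosenlicht (Refs. 2, 14). The count is modeled on the predimension used for exponential equations (see Ref. 10). Freitag (Ref. 7) has used differential algebra to show that the modular $j$-function is not Pfaffian. Here we need a count which also measures the number of simultaneous unknowns.

First discard the channels with a zero entry. For each set $S$ of independent rows and each $i\notin S$, discard also those for which $D(p_i\|q(P_S))=\kappa(P_S)$. For fixed $P_S$ this is a level set of a nonconstant analytic function of $p_i$, so only a null set is lost.

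For a remaining channel, take an optimal $y$ supported on a set $S$ of independent rows. Every optimal vector vanishes outside $S$ and gives the same $q$, so $y$ is unique. Number the rows so that $S=\{1,\dots,k\}$. We may assume $2\le k<n$, since otherwise (3) asserts nothing. Also, $C$ is obtained from $y$ or from $q$ at width zero, so it suffices to treat calculations containing $C$.

We use the entries $p_{ij}$ with $j<n$ as coordinates $x_h$, and write $\partial_h=\partial/\partial x_h$.

**Lemma 2:** *Outside a further null set, suppose that a calculation of width $w$ contains $C(P)$. Then on some open box $B$ about $P$ there is a list of analytic functions, beginning with the entries and formed by steps (a) and (b) of width at most $w$, which contains the function $\kappa(P_S)$. Each system used in (b) is square, with nowhere vanishing Jacobian in the unknowns.*

**Proof:** We first remove singular systems, by a device of the kind used by Wilkie (Ref. 15). Let $t\in\mathbb R^e$ be an isolated solution of $g(v,t)=0$. Consider the ring generated over $\mathbb Z$ by the $g$'s and all their derivatives in $t$. Let $I$ be the ideal of its members that vanish at $(v,t)$.

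Choose $f_1,\dots,f_s\in I$ with independent $t$-gradients at that point, with $s$ maximal. Suppose $s<e$. After renumbering, the minor in $t_1,\dots,t_s$ is nonzero. Then

$$Xf=\det\frac{\partial(f_1,\dots,f_s,f)}{\partial(t_1,\dots,t_{s+1})}$$

defines a vector field which is nonzero at the point. Maximality of $s$ gives $XI\subset I$. Hence all iterates $X^lg_i$ vanish at the point, and by analyticity the $g_i$ vanish along the integral curve of $X$. This contradicts isolation. So $s=e$, and we may replace the system by $f_1=\dots=f_e=0$.

By the implicit function theorem, each step (b) now evaluates an analytic branch, which is specified by its equations and by rational boxes about $v$ and $t$. Every calculation is therefore the value at $P$ of one of countably many lists of analytic functions on rational boxes. We take the boxes small enough that the matrices are positive, $P_S$ has rank $k$, and $y(P_S)>0$.

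A member of such a list either equals $\kappa(P_S)$ throughout its box or equals it only on a null set. Discard these countably many null sets. ∎

Fix such a box and list. From now on $y,q,\lambda,\kappa$ denote the functions of $P_S$ given by Lemma 1.

Let $M$ be the field of quotients of real analytic functions on $B$. Let $\Omega$ be the $M$-vector space of Kähler differentials of $M$ over $\mathbb R$, with universal derivation $d$. Thus $d$ obeys the rules for sums and products, but is not assumed to obey the chain rule for transcendental functions.

For a subfield $E\supset\mathbb R$, write $M\,dE$ for the span of the differentials of its elements. Elements of $M$ are algebraically independent over $E$ exactly when their differentials are linearly independent modulo $M\,dE$.

Each $\partial_h$ gives a linear functional on $\Omega$ sending $df$ to $\partial_hf$. It also gives an additive operator $L_h$ (Refs. 2, 14) with

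$$L_h(f\,dg)=(\partial_hf)\,dg+f\,d(\partial_hg).$$

Call a subspace *stable* if every $L_h$ maps it into itself. If $E$ is closed under the $\partial_h$, then $M\,dE$ is stable.

For a positive analytic function $f$, put

$$\eta(f)=\frac{df}{f}-d(\log f).$$

Since $\partial_h\log f=\partial_hf/f$, this form is annihilated by every $L_h$ and by each of the functionals just described.

**Lemma 3:** (i) *Let $\Gamma$ be stable, and let $\eta_1,\dots,\eta_N$ be annihilated by every $L_h$. Then $\{c\in M^N\mid\sum_j c_j\eta_j\in\Gamma\}$ has a basis of real vectors.*

(ii) *Let $E\supset\mathbb R$ be a subfield of $M$, let $c_j\in\mathbb R$, and let $u_j,v\in M$ with $u_j\neq0$. If $\sum_j c_j\,du_j/u_j-dv\in M\,dE$, then $v$ is algebraic over $E$, so that $dv\in M\,dE$.*

**Proof:** The space in (i) is closed under the $\partial_h$. A derivative of a vector in its reduced echelon basis vanishes in all pivot positions, and hence is zero.

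For (ii) we use Proposition 4 of Ref. 14. It states that, for fields $E\subset M$ of characteristic zero and $c_j\in E$ linearly independent over $\mathbb Q$, the form $\sum_j c_j\,du_j/u_j+dv$ vanishes in $\Omega_{M/E}$ only if $v$ and all the $u_j$ are algebraic over $E$. Here $\Omega_{M/E}=\Omega/M\,dE$. To make the coefficients independent, express them in a $\mathbb Z$-basis of the group they generate, and replace the $u_j$ by the corresponding monomials. ∎

Let $K$ be the field generated over $\mathbb R$ by all the entries and by the $\log p_{ij}$ with $i\le k$. It is closed under the $\partial_h$. Put $\Gamma_0=M\,dK$.

**Lemma 4:** *There are subfields $K=E_0\subset\dots\subset E_T$ of $M$ and stable subspaces $\Gamma_0\subset\dots\subset\Gamma_T$ of $\Omega$ such that*

(i) *$\Gamma_\nu$ is contained in $M\,dE_\nu$ with codimension at most $w$;*

(ii) *$\dim(\Gamma_{\nu+1}/\Gamma_\nu)\le\rho$;*

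(iii) *$\eta(q_j)\in\Gamma_T$ for every $j$.*

**Proof:** Call a stage *complete* if its field $E$ is closed under the $\partial_h$ and its subspace is $M\,dE$. Stage zero is complete.

Suppose that we have a complete stage whose field contains the functions listed so far. Let the next step have arguments $a=(v,t)$, where $t$ is empty for a step of type (a). Concatenate the chains of the functions used in this step. For a function $f$ belonging to the resulting chain, with partial derivatives $f_l$, put

$$\gamma_f=d\big(f(a)\big)-\sum_l f_l(a)\,da_l.$$

The map $f\mapsto\gamma_f$ is a derivation which vanishes on constants and coordinates. So if $f$ involves only the first $b$ blocks, then $\gamma_f$ lies in the span of the $\gamma_\theta$ with $\theta$ in those blocks.

By the ordinary chain rule and the symmetry of second derivatives,

$$L_h\gamma_f=\sum_l(\partial_ha_l)\Big[d\big(f_l(a)\big)-\sum_i f_{li}(a)\,da_i\Big]=\sum_l(\partial_ha_l)\,\gamma_{f_l}.$$

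The derivatives of a member of the first $b$ blocks involve only those blocks. The span of the corresponding $\gamma_\theta$ is therefore stable.

We now add stages. First adjoin $t$ to the field, leaving the subspace unchanged. Then, one block at a time, adjoin the values $\theta(a)$ to the field and the forms $\gamma_\theta$ to the subspace. At each of these stages

$$M\,dE_\nu=\Gamma_\nu+\sum_l M\,dt_l,$$

so (i) and (ii) hold.

After the last block, each equation $g(a)=0$ gives $\sum_l g_l(a)\,da_l=-\gamma_g\in\Gamma_\nu$. The differentials of $v$ already lie in $\Gamma_\nu$, and the Jacobian in $t$ is invertible. Hence every $dt_l$ lies in $\Gamma_\nu$. Applying $\partial_h$ to the same equations shows that the $\partial_ht_l$ lie in the field, and then so do the derivatives of the $\theta(a)$. The stage is again complete.

At the end of the list we have a complete stage whose field $E$ contains $\kappa$. Now $\kappa=F(y)$, and $y$ is a stationary point of $F$ on $\sum_{i\le k}y_i=1$. Therefore $E$ contains

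$$\frac{\partial\kappa}{\partial p_{ij}}=y_i\Big(\log\frac{p_{ij}}{p_{in}}-\lambda_j\Big),\qquad i\le k,\ j<n.\tag{7}$$

Put $E_T=E(y_1)$. By (7) with $i=1$, this field contains $\lambda$. For each $i\le k$ some bracket in (7) is nonzero, since otherwise $p_i=q$, whereas $y>0$ and the rows are independent. So $E_T$ contains $y$ and $q$. It also contains $\log q_n=r_1-\kappa-\sum_jp_{1j}\lambda_j$, and hence every $\log q_j$.

By (∗), $E_T$ is closed under the $\partial_h$. Thus $\Gamma_T=M\,dE_T$ is stable, adds at most one dimension, and satisfies (iii). ∎

Let $H=\{c\in M^n\mid\sum_j c_j=0\}$. For $c\in H$ put

$$\varphi(c)=\sum_jc_j\frac{dq_j}{q_j},\qquad\psi(c)=\sum_jc_j\,d(\log q_j),\qquad\chi(c)=\varphi(c)-\psi(c).$$

Since $\chi(c)=\sum_{j<n}c_j\big(\eta(q_j)-\eta(q_n)\big)$, Lemma 3(i) shows that each space

$$U_\nu=\{c\in H\mid\chi(c)\in\Gamma_\nu\}$$

has a real basis.

**Lemma 5:** $U_0=0$.

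**Proof:** Let $c\in U_0$ be real. The space $\Gamma_0$ is spanned by the $dx_h$ and the $\eta(p_{ij})$ with $i\le k$. Expand $\chi(c)$ in these forms. Applying the functional $df\mapsto\partial_hf$ shows that the coefficient of $dx_h$ is zero.

By Lemma 3(i) with $\Gamma=0$, we may then write $\chi(c)=\sum c_{ij}\eta(p_{ij})$ with real $c_{ij}$. Lemma 3(ii) with $E=\mathbb R$ gives

$$\sum_jc_j\log q_j=\sum_{i\le k}\sum_jc_{ij}\log p_{ij}+\text{constant}.\tag{8}$$

Both sides are analytic on the set $\mathcal G$ of all positive $k\times n$ channels of rank $k$, since Lemma 1 does not require $y\ge0$. This set is connected: it is an open convex set with an algebraic subset of codimension $n-k+1\ge2$ removed. So (8) holds throughout $\mathcal G$.

Let one entry $p_{ij}$ tend to zero, choosing the limit to have rank $k$ and all other entries positive. As $k\ge2$, the limit has no zero column. By Lemma 1 the left side of (8) stays bounded, so $c_{ij}=0$. Thus $\sum_j c_j\log q_j$ is constant on $\mathcal G$.

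If $c\ne0$, then $c_a\ne c_b$ for some $a,b$. Interchanging columns $a$ and $b$ interchanges $q_a$ and $q_b$, so $q_a=q_b$ throughout $\mathcal G$. Permuting columns again, we find that $q$ is always uniform. But $q$ lies in the span of the rows, and since $k<n$ that span can avoid the uniform vector. Hence $c=0$. ∎

In the next lemma all forms are taken modulo $\Gamma_0$.

**Lemma 6:** *We have $\chi(H)=\varphi(H)\oplus\psi(H)$. If $U\subset H$ has a real basis and dimension $s$, then*

$$\dim\varphi(U)\ge\min(s,k-1),\qquad\dim\psi(U)\ge\min(s,n-k).$$

**Proof:** From $q=p_1+\sum_{i=2}^ky_i(p_i-p_1)$ we get

$$\varphi(c)=\sum_{i=2}^k\Big[\sum_j\frac{(p_{ij}-p_{1j})c_j}{q_j}\Big]dy_i.\tag{9}$$

So $\dim\varphi(H)\le k-1$. By (5), $\psi$ annihilates the $k-1$ independent vectors $p_i-p_1$, so $\dim\psi(H)\le n-k$.

On the other hand, $\chi(H)$ is contained in $\varphi(H)+\psi(H)$ and has dimension $n-1$ by Lemma 5. Both bounds are therefore equalities, and the direct sum follows. It also follows that $dy_2,\dots,dy_k$ are independent, and that the $p_i-p_1$ span the kernel of $\psi$.

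Take independent real vectors $c^1,\dots,c^s\in H$ with $s\le k-1$. By (9), their images under $\varphi$ are independent provided that

$$\det\Big[\sum_j\frac{(p_{a+1,j}-p_{1j})\,c^b_j}{q_j}\Big]_{a,b=1}^s\ne0.$$

This determinant is a rational function of the $x_h$ and $y_2,\dots,y_k$, which we now know to be algebraically independent over $\mathbb R$. It is thus enough to find one substitution where it is defined and nonzero. Take $y_2=\dots=y_k=0$, $p_1$ uniform, and $p_{a+1}=p_1+c^a$. The value is $n^s$ times the Gram determinant of the $c^a$, which is positive.

Next suppose $s\le n-k$. The first $n-1$ coordinates of the vectors $p_i-p_1$ are algebraically independent over $\mathbb R$, and $s+k-1\le n-1$. These vectors and $c^1,\dots,c^s$ are therefore linearly independent. So $\psi$ is injective on the span of the $c^a$.

For larger $s$, apply each argument to part of a real basis. ∎

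**Proof of Theorem 1:** Fix a stage $\nu$ and put $s=\dim U_\nu$. For real $c\in U_\nu$ we have $\chi(c)\in M\,dE_\nu$. By Lemma 3(ii), $\psi(c)$ lies in $M\,dE_\nu$, and hence so does $\varphi(c)$.

Work modulo $\Gamma_0$. By Lemma 6, $\chi(H)$ meets $M\,dE_\nu$ in dimension at least $\min(s,k-1)+\min(s,n-k)$. It meets $\Gamma_\nu$ in dimension exactly $s$. Lemma 4(i) now gives

$$w\ge\min(s,k-1)+\min(s,n-k)-s=\min(s,\ k-1,\ n-k,\ n-1-s).\tag{10}$$

By Lemmas 4 and 5, $s$ rises from $0$ to $n-1$ in increments of at most $\rho$. Let $\mu$ be the number (3), which we may suppose positive. At the first stage with $s\ge\mu$ we have

$$\mu\le s\le\mu+\rho-1\le n-1-\mu.$$

At that stage (10) gives $w\ge\mu$.

When $\rho=1$ the last term of (3) is redundant, because $(k-1)+(n-k)=n-1$. Lemma 1, applied to $P_S$, then attains the bound. ∎

For Theorem 3 we need one more lemma. Its use of a number with no other positive conjugate is related to known results on roots of polynomials with positive coefficients (Ref. 5).

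**Lemma 7:** *For every positive real algebraic number $V$ there are a finite set $J\subset\mathbb Z$, positive rationals $c_j$ for $j\in J$, and a number $\tau>0$, such that*

$$\sum_{j\in J}c_j\tau^j=V,\qquad\sum_{j\in J}j\,c_j\tau^j=0.\tag{11}$$

**Proof:** Let $A=\mathbb Q(V)\subset\mathbb R$. Since $A$ is dense in $A\otimes\mathbb R$, we can choose $\tau\in A$ with $|\tau-2|<1/4$ and $|\sigma(\tau)+1|<1/4$ for every other embedding $\sigma:A\to\mathbb C$. Then $\tau$ generates $A$, so the numbers $\sigma(\tau)$ are distinct.

Suppose that $(V,0)$ is not in the convex cone generated in $(A\otimes\mathbb R)^2$ by the vectors $(\tau^j,j\tau^j)$, $j\in\mathbb Z$. Then there is a nonzero real linear functional $\ell$ with $\ell(V,0)\le0$ and

$$\ell(\tau^j,j\tau^j)=\sum_\sigma(a_\sigma+b_\sigma j)\,\sigma(\tau)^j\ge0\qquad\text{for all }j\in\mathbb Z.\tag{12}$$

Assume that some embedding other than the identity contributes to (12). Let $R$ be the least modulus $|\sigma(\tau)|$ among those which contribute, so that $R<\tau$. Let $\delta\in\{0,1\}$ be the highest power of $j$ occurring at that modulus.

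As $j\to-\infty$, the sum divided by $|j|^\delta R^j$ equals $Z(j)+o(1)$. Here $Z$ is a nonzero real linear combination, with possibly complex coefficients, of sequences $\zeta^j$ with distinct $\zeta\ne1$ on the unit circle. Such a sequence is bounded and has mean zero and positive mean square. Its lower limit is therefore negative, contrary to (12).

So (12) reads $(a+bj)\tau^j\ge0$ for all $j$. This forces $b=0$ and $a>0$, whence $\ell(V,0)=aV>0$, a contradiction.

Thus $(V,0)$ is a nonnegative combination of finitely many of the vectors. In a rational basis of $A^2$ the coefficients satisfy a rational linear system, so they can be chosen rational. Omit those which are zero. ∎

**Proof of Theorem 3:** Let $P$ be rational, and let $S$ be a set of independent rows supporting an optimal $y$. For $Q=P_S$, clear the denominators in (4) and exponentiate. This makes $u$ a nonsingular solution of a square polynomial system over $\mathbb Q$. Hence $e^C=\sum_i u_i$ is algebraic, and it is at least one because $C\ge0$.

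Conversely, let $\beta\ge1$ be algebraic. For $\beta=1$ take a channel with equal rows. Otherwise apply Lemma 7 with $V=\beta^2$, and put $q_j=c_j\tau^j/V$. By (11), $q$ is a point with positive coordinates in the rational polytope

$$\Big\{p\in\mathbb R^J\ \Big|\ p\ge0,\ \sum_j p_j=1,\ \sum_j jp_j=0\Big\}.$$

It is therefore a convex combination $\sum_i y_ip_i$ of rational points of this polytope, which may be chosen so close to $q$ that $D(p_i\|q)<\log V$. Because each $p_i$ has mean zero, the terms in $\log\tau$ cancel, and

$$0<\log V-D(p_i\|q)=\sum_jp_{ij}\log\frac{c_j}{p_{ij}}=\frac1b\log a_i.\tag{13}$$

Here $b\ge2$ is a common denominator of the $p_{ij}$, and the $a_i>1$ are rational. Choose a positive integer $N$ such that every $N/a_i$ is an integer.

Form a channel with inputs $(i,x)$, where $x\in\mathbb Z/N$. Its output alphabet is the disjoint union of $J$, $\mathbb Z/N$ and one erasure symbol. On input $(i,x)$ it emits

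- the symbol $j\in J$ with probability $p_{ij}/2$;
- each of $x+1,\dots,x+N/a_i\in\mathbb Z/N$ with probability $a_i/(2bN)$;
- the erasure symbol with probability $(b-1)/(2b)$.

All these probabilities are rational. Give the input $(i,x)$ probability $y_i/N$. The output distribution is then $q/2$ on $J$, $1/(2bN)$ at each point of $\mathbb Z/N$, and $(b-1)/(2b)$ at the erasure symbol. By (13), the divergence of every row from this distribution is

$$\frac12D(p_i\|q)+\frac1{2b}\log a_i=\frac12\log V=\log\beta.$$

Condition (2) holds, so the capacity is $\log\beta$. ∎
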